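# Functional estimation without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take any statistic $g$ of $m$ i.i.d. draws from a distribution $\pi$, and suppose that we are given instead one dependent trajectory with marginal $\pi$. We show that a trajectory of length $O(m(T_{\rm cor}+T_\beta))$ suffices to estimate the mean of $g$ to within a fraction of its standard deviation. Here $T_{\rm cor}$ is the factor by which dependence inflates the variance of sample means, and $T_\beta$ is the first lag at which the $\beta$-mixing coefficient falls below an absolute constant. The statistic need not be stable or bounded, and the process needs no Markov structure, Marton coupling or rate of mixing. Classical blocking requires a lag at which the coefficient is of order $1/m$, and this lag can be arbitrarily larger. Our estimator treats $g$ as a black box and averages it over subsamples with signed weights, leaving windows out at all scales simultaneously. As a result, guarantees for property tests, squared-error estimators and regression algorithms carry over from i.i.d. data at the effective sample size $n/(T_{\rm cor}+T_\beta)$. Lower bounds show that this is optimal up to an absolute constant, for all values of the two times.

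## 1 Introduction

Let $X^n=(X_1,\dots,X_n)$ be dependent random variables with a common marginal $\pi$, and let $Y^m$ be a hypothetical i.i.d. sample from $\pi$. Given a statistic $g$, we wish to estimate

$$\theta:=\mathbb E\,g(Y_1,\dots,Y_m)\tag{1}$$

from $X^n$ as accurately as $g(Y^m)$ would. If this can be done for every $g$, then the trajectory is worth $m$ independent observations. We ask how large $m$ can be. Two examples show why it matters that $g$ be arbitrary.

**Example 1: Property testing and estimation.** If $g$ is a test of a property of $\pi$, then $\theta$ is its acceptance probability, and estimating $\theta$ decides the property. If $g$ estimates the entropy of $\pi$, then $\theta$ is the entropy plus a bias. On large alphabets, optimal procedures rely on rare coincidences between observations, and a few dependent pairs can ruin them.

**Example 2: Learning from a time series.** Let $g$ be the prediction of a learning algorithm at a given covariate. The algorithm may have a good i.i.d. risk bound and no known stability property. We would like to attain the same risk at the next point of a time series.

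The standard general tool is blocking (Berbee, 1979; Yu, 1994). Observations taken at spacing $\tau$ are within total variation $m\beta(\tau)$ of an i.i.d. sample, so any $g$ can be used once $\beta(n/m)\ll1/m$. This requires $n\gtrsim m\log m$ under geometric mixing and $n\gtrsim m^{1+1/a}$ when $\beta(\tau)\asymp\tau^{-a}$. Under logarithmic mixing, $n$ must be exponential in a power of $m$.

Better results are known when the statistic has structure. They cover U-statistics of fixed order (Yoshihara, 1976), empirical processes (Doukhan et al., 1995; Deb and Mukherjee, 2024) and least squares (Ziemann et al., 2024). For the missing mass of a Markov chain, Pananjady et al. (2024) introduced a windowed estimator, and Skorski (2026) removed the logarithm from its rate.

Our starting point is the work of Nakul, Muthukumar and Pananjady (2026) on next-token functionals. Their leave-a-window-out estimator has effective sample size $n/T_{\rm mix}$ when the functional is stable, the estimator has bounded differences, and the process mixes quickly and admits a Marton coupling. They close by suggesting that deleted windows should also help in other tasks, including property testing. We show that this is so for every functional of the form (1), under assumptions that involve no decay of $\beta$ below a constant.

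### 1.1 Contributions and organization

- **Estimator.** We construct a *window-extrapolation* estimator (Eq. (5)), which uses only the values of $g$ on subsamples of the trajectory.
- **General upper bound.** Theorem 1 applies to every Hilbert-valued $g$ of finite variance. When $n\gtrsim m(T_{\rm cor}+T_\beta)$, the estimator is close to a random variable that has exactly the mean of $g(Y^m)$ and no larger variance.
- **Concrete functionals.** Corollaries 1–3 transfer i.i.d. guarantees for estimation, testing and next-token prediction. The risk comparisons hold for each $\pi$ separately.
- **Matching lower bound.** Proposition 1 shows that neither time can be removed or reduced. When the two times are comparable, the bound is sharp for every testing problem of more than constant sample complexity.

Section 2 defines the two times. Section 3 gives the estimator and the main theorem, Section 4 gives its consequences, and Section 5 proves it. Section 6 discusses limitations. Appendix A contains the remaining proofs.

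### 1.2 Notation

The state space $\mathcal X$ is standard Borel, and $\mathbb H$ is a separable Hilbert space with norm $\|\cdot\|$. We write $[n]=\{1,\dots,n\}$ and $(x)_i=x(x-1)\cdots(x-i+1)$. The symbol $\operatorname{avg}$ denotes a uniform average, and $\mathsf{TV}$ denotes total variation distance. For a signed measure $\nu$ on a finite set, $\|\nu\|_1=\sum_K|\nu(K)|$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless a subscript says otherwise.

## 2 Background and problem formulation

### 2.1 Functionals of an i.i.d. sample

Let $g:\mathcal X^m\to\mathbb H$ be measurable, with

$$\sigma^2:=\mathbb E\|g(Y^m)-\theta\|^2<\infty.$$

Adding unused arguments and symmetrizing both preserve $\theta$, and neither increases $\sigma$. We therefore assume that $g$ is symmetric and that $m$ is a power of two. The statistician knows $g$ and upper bounds on the two times below, and knows nothing else about the process.

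### 2.2 Assumptions on the stochastic process

We assume that every $X_t$ has law $\pi$. Stationarity is not required.

**Definition 1 (Decoupling time).** Let $\beta(\tau)$ be the maximum over $i$ of the total variation distance between the joint law of $(X_1,\dots,X_i)$ and $(X_{i+\tau},\dots,X_n)$ and the product of their laws. Set $\beta(\tau)=0$ for $\tau\ge n$. The decoupling time is

$$T_\beta:=\min\{\tau\ge1:\beta(\tau)\le2^{-10}\}.$$

**Definition 2 (Correlation time).** $T_{\rm cor}$ is the least number $T\ge1$ such that

$$\operatorname{Var}\Big(\sum_{t\in A}h(X_t)\Big)\le T\,|A|\operatorname{Var}_\pi(h)\qquad\text{for all }A\subseteq[n],\ h\in L^2(\pi).$$

From now on $T:=T_{\rm cor}+T_\beta$. The correlation time depends only on the laws of pairs. If $\rho(\tau)$ bounds the maximal correlation between $X_t$ and $X_{t+\tau}$, then $T_{\rm cor}\le1+2\sum_{\tau\ge1}\rho(\tau)$.

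**Markov chains and $\ell$-dependent processes.** A stationary chain with mixing time $T_{\rm mix}$ has $\beta(\tau)\le2^{-\lfloor\tau/T_{\rm mix}\rfloor}$ and $\rho(\tau)\le2\cdot2^{-\lfloor\tau/T_{\rm mix}\rfloor/2}$ (Levin and Peres, 2017; Bradley, 2005). Hence $T\lesssim T_{\rm mix}$. An $\ell$-dependent process has $T\le3\ell$.

**Autoregressive processes.** The Gaussian AR(1) process in $\mathbb R^p$ with coefficient $\phi\in(0,1)$ has infinite worst-case mixing time. However, $\rho(\tau)=\phi^\tau$, and Pinsker's inequality gives $\beta(\tau)^2\le-\frac p4\log(1-\phi^{2\tau})$. Hence $T\lesssim\log(2p)/(1-\phi)$.

**Slowly mixing processes.** If $\sum_\tau\rho(\tau)<\infty$ and $\beta(\tau)\to0$, then $T$ is bounded independently of $n$, however slowly $\beta$ decays.

The following *line process* is an example. It is based on the pairwise independent variables of Joffe (1974). Let $q\ge n$ be prime, and let $\pi$ be uniform on a subspace of $\mathbb F_q^k$. Divide time into segments by a stationary aperiodic renewal process. On each segment, draw new independent $A,A'\sim\pi$ and set $X_t=A+tA'$. The observations are pairwise independent, so $T_{\rm cor}=1$. The process is $\beta$-mixing, at a rate governed by the tail of the segment length.

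## 3 Methodology and general theory

### 3.1 Failure of subsampling

Take the line process on $\mathbb F_q^2$ with $q$ very large, and let $g$ indicate that three of its arguments are collinear. Then $g(Y^m)=0$ with high probability. In contrast, $g(X_\tau,X_{2\tau},\dots,X_{m\tau})=1$ as soon as one segment contains three sampled times. If segment lengths have tail $t^{-1-a}$, the expected number of such segments is of order $m\tau^{-a}$. So the polynomial loss in blocking is a real feature of that method, even when $T$ is constant.

Knowing where the long segments lie would not settle the general problem. To avoid bias for sample means, a sampling design should use all parts of the trajectory equally. To handle a statistic like this $g$, it should take very few points from each segment. When $m\asymp n$, no probability distribution on subsamples does both. We will see that a signed distribution can.

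### 3.2 The window-extrapolation estimator

Fix a window length $w$ and a power of two $d\le m$, and suppose that $n\ge64wm$.

**Windows, blocks and cells.** A *window* is a run of $w$ observations, and the $w$ observations after each window are left out. A *block* consists of $m/d$ successive windows, and a further $2wm/d$ observations are left out after each block. We use $16d$ blocks and number their windows $1,\dots,16m$.

For each $D\in\{d,2d,\dots,m\}$, group the windows into $16D$ *cells of level $D$*, each made of $m/D$ successive windows. The cells of level $d$ are the blocks, and those of level $m$ are the windows. A cell of level $D<m$ has two children of level $2D$.

For a symmetric function $h$ of $j$ arguments and a set $J$ of $j$ cells of one level, let $h[J]$ be the average of $h$ over all ways of choosing one observation from each cell of $J$.

**Separated sets.** Let $S\subseteq[16m]$ have $|S|\ge12m$. We think of $S$ as a guess for the windows at which the process has forgotten its past. A cell is an *$S$-buffer* if at least half of its windows belong to $S$. A set of cells of one level is *$S$-separated* if, between any two of its members that lie in the same block, there is an $S$-buffer of that level. Subsets of $S$-separated sets are $S$-separated.

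**Signed designs.** We define signed measures $\nu_D$ on the $S$-separated sets of $D$ cells of level $D$. Let $\nu_d$ be uniform on all sets of $d$ blocks. To pass from $D$ to $2D$, start from an $S$-separated set $J$ of $D$ cells and proceed as follows.

1. Replace each cell of $J$ independently by a uniformly random child. Call the result $J'$.
2. By a fixed rule, choose a set $N$ of $2D$ further cells of level $2D$ such that $J'\cup N$ is $S$-separated. Lemma 1 shows that this is possible.
3. For $s=0,\dots,D$, let $K_s$ consist of $s$ uniformly chosen cells of $J'$ and, independently, $2D-s$ uniformly chosen cells of $N$.

Now set

$$\nu_{2D}(K):=\sum_J\nu_D(J)\sum_{s=0}^Dc_s\,\mathbb P(K_s=K\mid J),\qquad c_s:=(-1)^{D-s}\binom{2D}{D}\binom Ds\frac{D}{2D-s}.\tag{2}$$

The $c_s$ are the Lagrange weights that extrapolate from the nodes $0,\dots,D$ to the point $2D$. That is,

$$\sum_{s=0}^Dc_s\,p(s)=p(2D)\qquad\text{for every polynomial }p\text{ of degree at most }D.\tag{3}$$

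Informally, we extrapolate to a sample that takes all of its $2D$ cells from the $D$ cells of $J'$. The estimate associated with $S$ is

$$\widehat\theta_S:=\sum_K\nu_m(K)\,g[K].\tag{4}$$

**Choosing $S$.** Let $\mathcal S$ be the family of subsets of $[16m]$ of size at least $14m$. Any two of them intersect in at least $12m$ elements. We select the set whose estimate is least sensitive to further deletions, breaking ties by a fixed rule:

$$\widehat S\in\arg\min_{S\in\mathcal S}\ \max_{S'\in\mathcal S}\|\widehat\theta_S-\widehat\theta_{S\cap S'}\|,\qquad\widehat\theta:=\widehat\theta_{\widehat S}.\tag{5}$$

Two ingredients have antecedents elsewhere. Signed weights on subsets with prescribed marginals go back to Graver and Jurkat (1973) and Wilson (1973), and they are related to the signed de Finetti theorem of Kerns and Székely (2006). The rule (5) follows the resilience principle of Steinhardt et al. (2018).

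### 3.3 The general upper bound

**Theorem 1.** *Let $d\le m$ be powers of two, and suppose that $w\ge\max\{2^{33}T_{\rm cor},T_\beta\}$ and $n\ge64wm$. On an extension of the probability space, there is a random vector $G$ with*

$$\mathbb EG=\theta,\qquad\mathbb E\|G-\theta\|^2\le\frac{T_{\rm cor}}{w}\,\sigma^2,$$

*such that*

$$\mathbb P\big(\|\widehat\theta-G\|>3\cdot2^{-d}\sigma\big)\le16d\,\beta(2wm/d)+2^{1-d}.\tag{6}$$

*In particular, if $m\ge8$ and $d=8$, then*

$$\mathbb P\big(\|\widehat\theta-\theta\|\le\sigma/10\big)\ge5/6.\tag{7}$$

The proof is in Section 5. After rounding $m$ up, (7) says that $CTm$ dependent observations can replace $m$ independent ones. This holds even if $\beta(\tau)$ never falls below $2^{-10}$.

Further decay of $\beta$ is used only to reduce the remainder

$$\Delta:=d\,\beta(2wm/d)+2^{-d}.$$

If $\beta(\tau)\to0$, then letting $d$ grow slowly with $m$ gives $\Delta\to0$. If $\beta(\tau)\le(w/\tau)^a$, then $d\asymp_a\log m$ gives $\Delta\lesssim_a m^{-a}(\log m)^{a+1}$. If $\beta(\tau)\lesssim2^{-\tau/w}$, then $d\asymp\sqrt m$ gives $\Delta\lesssim e^{-c\sqrt m}$.

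## 4 Consequences for specific functionals

### 4.1 Functionals of the marginal distribution

Let $\psi(\pi)\in\mathbb H$ be any target, and let $\mathsf{MSE}_{\rm iid}:=\mathbb E\|g(Y^m)-\psi(\pi)\|^2$.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) If $d=8$, then $\|\widehat\theta-\psi(\pi)\|^2\le1.01\,\mathsf{MSE}_{\rm iid}$ with probability at least $5/6$.*

*(b) Suppose that $g$ and $\psi$ take values in a closed convex set of diameter at most one. Let $\widetilde\theta$ be the projection of $\widehat\theta$ onto this set. Then*

$$\mathbb E\|\widetilde\theta-\psi(\pi)\|^2\le\mathsf{MSE}_{\rm iid}+16\Delta.$$

The estimator does not depend on $\pi$ or $\psi$, so it inherits any adaptivity of $g$. The remainder in (b) is $o(1/m)$ under polynomial mixing of any order $a>1$.

As an example, consider the entropy of a distribution on $k$ symbols. For $m\gtrsim k/\log k$, it can be estimated from i.i.d. data with root mean squared error $O(k/(m\log k)+\log k/\sqrt m)$ (Jiao et al., 2015; Wu and Yang, 2016). So any trajectory of length $n\gtrsim Tk/\log k$ gives, with probability at least $5/6$, an error of order at most

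$$\frac{Tk}{n\log k}+\sqrt{\frac Tn}\,\log k.$$

### 4.2 Property testing

A testing problem is a pair of disjoint sets of distributions. Let $m^*$ be the least i.i.d. sample size at which a test has both error probabilities at most $1/3$. Let $n^*(T_1,T_2)$ be the least trajectory length at which a test achieves this for all stationary processes with $T_{\rm cor}\le T_1$, $T_\beta\le T_2$ and marginal in one of the two sets.

**Corollary 2.** *Every testing problem satisfies $n^*(T_1,T_2)\le C(T_1+T_2)\,m^*$.*

For instance, testing uniformity on $k$ symbols at distance $\varepsilon$ has $m^*\asymp\sqrt k/\varepsilon^2$ (Paninski, 2008; Valiant and Valiant, 2017). It therefore needs $O(T\sqrt k/\varepsilon^2)$ dependent observations. The factor $T_1+T_2$ is the correct one.

**Proposition 1 (Lower bounds).** *Let $T_1,T_2\ge1$ be integers.*

*(a) For every $m\ge2^{12}$, there is a testing problem on a finite state space with $m^*\le m$ and $n^*(T_1,T_2)\ge c(T_1+T_2)\,m$.*

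*(b) Every testing problem with $m^*\ge C$ has $n^*(T_1,T_2)\ge c\min\{T_1,T_2\}\,m^*$.*

Part (a) includes the cases $T_1=1$ and $T_2=1$. Thus control of just one of the two times gives no bound on the cost of dependence.

### 4.3 Next-token test error

Let $X_t=(V_t,R_t)$ consist of a covariate and a response in $[0,1]$, and compute the two times for the sequence $X^{n+1}$. Let $\mathcal A$ be any measurable algorithm that maps $m$ examples to a predictor with values in $[0,1]$. For each $v$, apply (5) to $g(y^m)=\mathcal A(y^m)(v)$ and clip the result to $[0,1]$. This defines a predictor $\widehat{\mathcal A}$ trained on $X^n$.

**Corollary 3.** *Under the conditions of Theorem 1, with $(V,R)\sim\pi$ independent of $Y^m$,*

$$\mathbb E\big(R_{n+1}-\widehat{\mathcal A}(V_{n+1})\big)^2\le\mathbb E\big(R-\mathcal A(Y^m)(V)\big)^2+17\Delta.$$

The leading constant is one, and nothing is assumed about the stability of $\mathcal A$ or the complexity of its hypothesis class.

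## 5 Proof of Theorem 1

We use the orthogonal decomposition of Hoeffding (1948):

$$g(y_1,\dots,y_m)=\theta+\sum_{\emptyset\ne A\subseteq[m]}g_{|A|}(y_A),\qquad\sigma^2=\sum_{j=1}^m\sigma_j^2,\quad\sigma_j^2:=\binom mj\mathbb E\|g_j(Y^j)\|^2.\tag{8}$$

Each $g_j$ is symmetric and has $\pi$-mean zero in each argument. Fix symmetric measurable versions of $g_1,\dots,g_{m-1}$, and define $g_m$ by subtraction. The first identity in (8) then holds at every point, which matters because subsamples of the trajectory may have laws singular to $\pi^{\otimes m}$.

The proof has two main parts. The signed design allows the term of order $j$ to be evaluated on cells of about $m/j$ windows, where it would be exponentially small in $j$ if the cells were independent. A change of measure then supplies this independence at a cost that is only exponential in $j$.

### 5.1 Properties of the signed design

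For $j\le D$, define

$$U_j(D):=\binom mj\sum_K\nu_D(K)\operatorname*{avg}_{J\subseteq K,\ |J|=j}g_j[J].$$

**Lemma 1.** *Let $|S|\ge12m$. The designs $\nu_D$ are well defined, are supported on $S$-separated sets, have total mass one, and satisfy $\|\nu_D\|_1\le8^D$. Moreover, $U_j(2D)=U_j(D)$ whenever $j\le D<m$.*

*Proof.* We first check step 2 of the construction. Every $S$-buffer has a child that is an $S$-buffer, so $J'$ is $S$-separated whenever $J$ is.

At most a quarter of all windows lie outside $S$. Hence at least $16D$ of the $32D$ cells of level $2D$ are buffers. List the buffers in time order, and group the first $9D$ into $3D$ successive triples. The triples span disjoint intervals, and at most $D$ of these intervals contain a cell of $J'$. Choose $2D$ of the other triples, and let $N$ consist of their middle cells. The outer cells of each chosen triple separate its middle cell from all other cells of $J'\cup N$. So $J'\cup N$ is $S$-separated, and so is every $K_s$.

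Taking $p\equiv1$ in (3) shows that total mass is preserved. By (2), $\sum_s|c_s|\le4^D2^D$. Therefore $\|\nu_{2D}\|_1\le8^D\|\nu_D\|_1$, and the norm bound follows by induction.

For the last claim, fix $J'$ and a set $I\subseteq J'\cup N$ with $|I|=D$ and $|I\cap J'|=i$. Then

$$\mathbb P(I\subseteq K_s\mid J')=\frac{(s)_i}{(D)_i}\cdot\frac{(2D-s)_{D-i}}{(2D)_{D-i}}.$$

This is a polynomial of degree $D$ in $s$. At $s=2D$ it vanishes if $i<D$ and equals $\binom{2D}D$ if $i=D$. So by (3), for every function $F$ of sets of $D$ cells,

$$\sum_sc_s\,\mathbb E\Big[\operatorname*{avg}_{I\subseteq K_s,\ |I|=D}F(I)\Bigm|J'\Big]=F(J').\tag{9}$$

Apply (9) with $F(I)=\operatorname{avg}_{I'\subseteq I,\,|I'|=j}g_j[I']$. The inner average in (9) is then the average of $g_j[I']$ over all $j$-subsets $I'$ of $K_s$. Also $\mathbb E[F(J')\mid J]=F(J)$, because a uniform observation from a uniform child is a uniform observation from its parent. Summing against $\nu_D(J)$ gives $U_j(2D)=U_j(D)$. ∎

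For $j>d$, let $D_j$ be the least power of two that is at least $j$. Then $d<D_j\le m$ and $D_j<2j$. By (4), (8) and Lemma 1,

$$\widehat\theta_S=G_0+\sum_{j=d+1}^mU_j(D_j),\qquad G_0:=\theta+\sum_{j=1}^d\binom mj\operatorname*{avg}_{J:\ j\text{ blocks}}g_j[J].\tag{10}$$

This identity is deterministic, and $G_0$ does not depend on $S$.

### 5.2 The terms of low order

Let $\widetilde P$ be the law under which the blocks are independent and each has its true distribution. Detaching one block at a time shows that the true joint law of the blocks is within total variation $16d\,\beta(2wm/d)$ of $\widetilde P$. Take a maximal coupling of the two laws, and let $G$ be the value of $G_0$ on the independent blocks.

**Lemma 2.** *Let $J$ be a set of $j$ cells of level $D$. Under any law that makes these cells independent and gives each its true distribution, $g_j[J]$ is centered and*

$$\mathbb E\Big\|\binom mjg_j[J]\Big\|^2\le\binom mj\Big(\frac{T_{\rm cor}D}{wm}\Big)^j\sigma_j^2.$$

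*Proof.* Let $L_0^2$ be the space of centered functions in $L^2(\pi)$. Let $\Lambda_i$ map $h\in L_0^2$ to its average over the $wm/D$ observations in the $i$th cell. The image is a centered random variable, and $\|\Lambda_i\|^2\le T_{\rm cor}D/(wm)$ by Definition 2. We have $g_j\in(L_0^2)^{\otimes j}\otimes\mathbb H$. By independence, $g_j[J]=(\Lambda_1\otimes\cdots\otimes\Lambda_j\otimes\mathrm{Id})g_j$. The claim follows because the norm of a tensor product of Hilbert space operators is the product of their norms. ∎

Under $\widetilde P$, the variable $g_{|J|}[J]$ has conditional mean zero given all blocks except any one block in $J$. So the terms of $G_0$ indexed by different sets $J$ are centered and orthogonal. Thus $\mathbb EG=\theta$, and Lemma 2 gives

$$\mathbb E\|G-\theta\|^2\le\sum_{j=1}^d\frac{\binom mj}{\binom{16d}j}\Big(\frac{T_{\rm cor}d}{wm}\Big)^j\sigma_j^2\le\sum_{j=1}^d\Big(\frac{T_{\rm cor}}{15w}\Big)^j\sigma_j^2\le\frac{T_{\rm cor}}w\sigma^2.$$

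To prove (6), it remains to show that

$$\widetilde P\big(\|\widehat\theta-G_0\|>3\cdot2^{-d}\sigma\big)\le2^{1-d}.\tag{11}$$

### 5.3 Fresh windows

Fix a block with windows $W_1,\dots,W_L$, and let $P_{i:u}$ be the law of $(W_i,\dots,W_u)$. For $2\le i\le u\le L$, let $H_{i,u}$ be the positive set in a Hahn decomposition of the signed measure

$$P_{1:u}-2\,P_{1:i-1}\otimes P_{i:u}.$$

Call window $i$ *stale* if $(W_1,\dots,W_u)\in H_{i,u}$ for some $u\ge i$, and *fresh* otherwise. The first window of a block is always fresh. Let $S^*\subseteq[16m]$ be the set of all fresh windows. It depends on the unknown law and is used only in the analysis.

For a set $I$ of windows, cut the blocks just before each window in $I$. Let $Q_I$ be the law under which the resulting pieces are independent and each has its true distribution.

**Lemma 3.** *(a) $\widetilde P(|S^*|<14m)\le2^{-d}$.*

*(b) For every fixed $I$ and every event $E$, we have $\widetilde P(E\cap\{I\subseteq S^*\})\le2^{|I|}Q_I(E)$.*

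*Proof.* (a) Let $E_i$ be the event that window $i\ge2$ of a given block is stale, and put $Q=P_{1:i-1}\otimes P_{i:L}$. Partition $E_i$ according to the first $u$ for which $H_{i,u}$ occurs. The part indexed by $u$ depends only on $W_1,\dots,W_u$ and is contained in $H_{i,u}$. Its probability under $P_{1:L}$ is therefore at least twice its probability under $Q$. Summing over $u$ and using $\mathsf{TV}(P_{1:L},Q)\le\beta(w)$ gives

$$P_{1:L}(E_i)\ge2Q(E_i)\ge2P_{1:L}(E_i)-2\beta(w).$$

So each window is stale with probability at most $2\beta(w)\le2^{-9}$.

Let $Z_b\in[0,1]$ be the fraction of stale windows in block $b$. Under $\widetilde P$ these variables are independent, and $\mathbb Ee^{Z_b}\le1+2\,\mathbb EZ_b\le e^{1/256}$. Hence

$$\widetilde P(|S^*|<14m)=\widetilde P\Big(\sum_{b=1}^{16d}Z_b>2d\Big)\le e^{-2d+d/16}\le2^{-d}.$$

(b) It suffices to prove the corresponding inequality between measures within one block and then take products. Let $2\le i_1<\dots<i_k$ be the windows of $I$ in that block other than its first window, and put $i_{k+1}=L+1$. Let $A_r$ be the complement of $H_{i_r,\,i_{r+1}-1}$. If all the $i_r$ are fresh, then all the $A_r$ occur.

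By the definition of the Hahn sets,

$$\mathbf 1_{A_k}P_{1:L}\le2\,P_{1:i_k-1}\otimes P_{i_k:L}.$$

The events $A_1,\dots,A_{k-1}$ depend only on the windows before $i_k$, so we may repeat this step on the first factor. After $k$ steps,

$$\mathbf 1_{A_1\cap\dots\cap A_k}P_{1:L}\le2^k\,P_{1:i_1-1}\otimes P_{i_1:i_2-1}\otimes\cdots\otimes P_{i_k:L}.\qquad∎$$

### 5.4 The terms of high order

**Lemma 4.** *With $\widetilde P$-probability at least $1-2^{-d}$, the bound*

$$\binom mj\|g_j[J]\|\le128^{-j}\sigma\tag{12}$$

*holds for every $j\in\{d+1,\dots,m\}$ and every $S^*$-separated set $J$ of $j$ cells of level $D_j$.*

*Proof.* Fix $j$ and a set $J$ of $j$ cells of level $D_j$. Let $E_J$ be the event that (12) fails for $J$.

Consider the sets $B$ of cells of this level that consist of one cell strictly between each two successive members of $J$ in the same block. Each such $B$ has fewer than $j$ elements. If $J$ is $S^*$-separated, then some such $B$ consists entirely of $S^*$-buffers.

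Fix $B$. Independently of the data, draw one uniform window from each cell of $B$, and call the resulting set $I$. If all cells of $B$ are $S^*$-buffers, then $I\subseteq S^*$ with conditional probability at least $2^{-j}$. By Lemma 3(b),

$$\widetilde P\big(E_J\cap\{B\text{ consists of }S^*\text{-buffers}\}\big)\le2^j\max_I\widetilde P\big(E_J\cap\{I\subseteq S^*\}\big)\le4^j\max_IQ_I(E_J).$$

Under each of these laws $Q_I$, the cells of $J$ lie in different pieces, so Lemma 2 applies. Use Chebyshev's inequality together with $\binom mj\le(em/j)^j$, $D_j<2j$ and $\sigma_j\le\sigma$. This gives

$$Q_I(E_J)\le128^{2j}\Big(\frac{2e\,T_{\rm cor}}w\Big)^j.$$

If $\sigma=0$, then $Q_I(E_J)=0$, and the bound still holds.

There are fewer than $32j$ cells of level $D_j$. So there are at most $(32e)^j$ choices for $J$, and at most $(32e)^j$ choices for $B$. The probability that (12) fails for some $S^*$-separated set of size $j$ is therefore at most

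$$\Big((32e)^2\cdot4\cdot128^2\cdot\frac{2e\,T_{\rm cor}}w\Big)^j=\Big(\frac{2^{27}e^3\,T_{\rm cor}}w\Big)^j\le2^{-j}.$$

Summing over $j>d$ proves the lemma. ∎

### 5.5 Completing the proof

By Lemmas 3(a) and 4, with $\widetilde P$-probability at least $1-2^{1-d}$, we have $S^*\in\mathcal S$ and all the bounds (12) hold. Work on this event, and put $\varepsilon=2^{-d}\sigma$.

Let $S\subseteq S^*$ have $|S|\ge12m$. Every $S$-separated set is then $S^*$-separated. By (10), (12) and Lemma 1,

$$\|\widehat\theta_S-G_0\|\le\sum_{j>d}8^{2j}\,128^{-j}\sigma\le\varepsilon.\tag{13}$$

This holds simultaneously for all such $S$. So the objective in (5) is at most $2\varepsilon$ at $S^*$, and hence also at $\widehat S$. Applying (13) to $\widehat S\cap S^*$ yields

$$\|\widehat\theta-G_0\|\le\|\widehat\theta_{\widehat S}-\widehat\theta_{\widehat S\cap S^*}\|+\|\widehat\theta_{\widehat S\cap S^*}-G_0\|\le3\varepsilon.$$

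This proves (11), and therefore (6).

Finally, take $d=8$. Since $\beta(2wm/d)\le2^{-10}$, the right side of (6) is at most $1/8+1/128$. By Chebyshev's inequality, $\|G-\theta\|>\sigma/20$ has probability at most $400\cdot2^{-33}$. These probabilities sum to less than $1/6$, and $3\cdot2^{-8}<1/20$. This proves (7). ∎

## 6 Discussion

For testing and for estimation in a Hilbert norm, the cost of dependence is set by two numbers: the variance inflation of sample means, and the lag at which $\beta$ first becomes a small constant. The tail of the mixing coefficients, which determines the cost of blocking, affects only the remainder $\Delta$.

The result is information-theoretic. The estimator takes exponential time as written, and we have not tried to reduce its large absolute constant. It would be useful to identify classes of statistics for which it can be computed efficiently.

Three other questions remain open. The first is whether the window length can be chosen from the data. The second is whether a similar transfer holds in general metrics, since Lemma 2 relies on Hilbert space structure. The third is how far the method extends beyond functionals of the marginal, to targets such as the surprise probability that depend on the law of the whole trajectory.

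## A Proofs

### A.1 Proof of Corollary 1

Put $b=\|\theta-\psi(\pi)\|$, so that $\mathsf{MSE}_{\rm iid}=b^2+\sigma^2$. Part (a) follows from (7) and the Cauchy–Schwarz bound $(b+\sigma/10)^2\le1.01(b^2+\sigma^2)$.

For (b), let $\widetilde G$ be the projection of $G$ onto the convex set. Projection is a contraction, so $\mathbb E\|\widetilde G-\psi(\pi)\|^2\le b^2+\sigma^2$. The squared losses of $\widetilde\theta$ and $\widetilde G$ differ by at most $\min\{1,2\|\widehat\theta-G\|\}$. Since $\sigma\le1$, (6) bounds the expectation of this difference by

$$6\cdot2^{-d}+16d\,\beta(2wm/d)+2^{1-d}\le16\Delta.\qquad∎$$

### A.2 Proof of Corollary 2

Let $g\in[0,1]$ be the acceptance probability, given the sample, of a test that succeeds with $m^*$ i.i.d. observations. Then $\sigma\le1/2$. Moreover, $\theta\le1/3$ under one hypothesis and $\theta\ge2/3$ under the other. Round $m^*$ up to a power of two $m\ge8$, take $d=8$, and compare $\widehat\theta$ with $1/2$. By (7), this test errs with probability at most $1/6$. ∎

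### A.3 Proof of Proposition 1

A test with both errors at most $1/3$ can exist only if the laws of the data under the two hypotheses, and any mixtures of these laws, are at total variation distance at least $1/3$.

**Step 1: The correlation time.** We test $\mathrm{Bernoulli}(0)$ against $\mathrm{Bernoulli}(p)$, where $p=2/m$. Looking for a one shows that $m^*\le m$.

Let $L=\lceil T_1/2\rceil$. Under the alternative, take $X_t=\max\{\xi_t,\dots,\xi_{t+L-1}\}$, where the $\xi_t$ are i.i.d. Bernoulli variables calibrated so that $\mathbb P(X_t=1)=p$. This process is $L$-dependent, so $T_{\rm cor}\le2L-1\le T_1$.

At any time, the past and the future share only $L-1$ of the variables $\xi_t$. Replacing these by independent copies in the future makes the future independent of the past, and changes the trajectory with probability at most $2p$. Hence $\beta(1)\le4/m\le2^{-10}$ and $T_\beta=1$.

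The trajectory contains a one with probability at most $p(n/L+2)$. A successful test therefore needs $n\ge L(m/6-2)\ge cT_1m$.

**Step 2: The decoupling time.** Choose a prime $q\ge T_2m$. We test whether $\pi$ is uniform on $\mathbb F_q^m$ or uniform on some hyperplane through the origin. Under the first hypothesis, $m$ i.i.d. draws are linearly independent with probability at least $1-2/q$. Under the second, they never are. So $m^*\le m$.

Now choose the hyperplane uniformly at random. Under either hypothesis, $m-1$ draws are linearly independent with probability at least $1-2/q$. Conditionally on this event, they are uniform over the linearly independent tuples, by symmetry. So the two laws of $m-1$ draws are within total variation $2/q$.

We may assume that $n\le q$, since otherwise the claimed bound already holds. Use the line process of Section 2.2, starting a new segment at each step with probability $r=\min\{1,7/T_2\}$. It is stationary, and it has $T_{\rm cor}=1$ and $\beta(T_2)\le(1-r)^{T_2}\le e^{-7}<2^{-10}$.

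The trajectory is a function of the segment boundaries and of two draws from $\pi$ per segment. If $2(1+nr)\le m/10$, then by Markov's inequality it uses at most $m-1$ draws with probability at least $9/10$. The two laws of $X^n$ are then within total variation $1/10+2/q<1/3$. A successful test therefore needs $n>(m/20-1)/r\ge cT_2m$.

Part (a) follows by using Step 1 if $T_1\ge T_2$ and Step 2 otherwise.

**Step 3: An arbitrary problem.** Put $T_0=\min\{T_1,T_2\}$ and $r=\min\{1,7/T_0\}$. Consider the sticky chain that redraws its state from $\pi$ with probability $r$ and otherwise stays in place. It has $T_\beta\le T_0$ and $T_{\rm cor}\le2/r-1\le T_0$.

With probability at least $9/10$, a trajectory of length $n$ can be generated from $\lceil10(1+nr)\rceil$ i.i.d. draws. So a trajectory test with error $1/3$ gives an i.i.d. test with error at most $13/30$. A majority vote over a constant number of repetitions reduces this to $1/3$. Hence $m^*\lesssim1+n^*/T_0$, which proves (b). ∎

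### A.4 Proof of Corollary 3

Let $\eta(v)=\mathbb E[R\mid V=v]$. For each $v$, Corollary 1(b) gives

$$\mathbb E\big(\widehat{\mathcal A}(v)-\eta(v)\big)^2\le\mathbb E\big(\mathcal A(Y^m)(v)-\eta(v)\big)^2+16\Delta.$$

Integrate over the law of $V$, and add $\mathbb E(R-\eta(V))^2$ to both sides. This proves the claim, with remainder $16\Delta$, for a test point independent of the trajectory.

The last $2wm/d$ observations of $X^n$ are not used in training. So replacing the independent test point by $X_{n+1}$ changes the expected loss by at most $\beta(2wm/d)\le\Delta$. ∎
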